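# Lower Bounds for z-Approximations of the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $\alpha$ z-approximation is a polynomial time algorithm whose error is at most an $\alpha$ fraction of the difference between the worst and the best solution values. Hassin and Khuller obtained $\alpha=\frac12$ for the DIRECTED TRAVELING SALESMAN PROBLEM (TSP) and $\alpha=\frac13$ for the UNDIRECTED TSP. We prove that, unless $NP=RP$, there is no $\frac1{54}$ z-approximation in the directed case and no $\frac1{154}$ z-approximation in the undirected case. Earlier results, which assume only $P\ne NP$, exclude factors below $\frac1{204}$ and $\frac1{534}$. Our instances use only the distances 1 and 2. Hence, unless $NP=RP$, the directed TSP with triangle inequality cannot be approximated within ratio $\frac{55}{54}$. The previous bound was $\frac{75}{74}$. We also obtain lower bounds for STACKER CRANE and MINIMUM DISJOINT CYCLE COVER.

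## 1 Introduction

The z-measure, studied axiomatically by Zemel [18], locates a solution in the interval between the best and the worst feasible values. For a minimization problem, an $\alpha$ *z-approximation* computes in polynomial time a solution $S$ with

$$c(S)\le(1-\alpha)\,c(S_{\min})+\alpha\,c(S_{\max}).$$

The number $1-\alpha$ is also called the differential ratio.

Hassin and Khuller [6] gave a factor of $\frac12$ for the directed TSP and STACKER CRANE, and a factor of $\frac13$ for the undirected TSP and MINIMUM DISJOINT CYCLE COVER. The factor for the undirected TSP was reduced to $\frac14+O(1/n)$ by Escoffier and Monnot [4] and to $\frac14$ by Amano and Makino [1].

Theorem 2.3 of [6] shows that the TSP factors cannot be made arbitrarily small unless $P=NP$ (see also [13]). The reason is that when all distances are 1 or 2, an $\alpha$ z-approximation has ordinary ratio at most $1+\alpha$. For such distances Karpinski and Schmied [10], improving on Engebretsen and Karpinski [3], proved NP-hardness of ratios below $\frac{207}{206}$ (directed) and $\frac{535}{534}$ (undirected). This excludes z-factors below $\frac1{206}$ and $\frac1{534}$. Their result for the maximum directed TSP [11] raises the first number to $\frac1{204}$.

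Larger ratios are known to be hard for general metrics: $\frac{75}{74}$ in the directed case, by Karpinski, Lampis and Schmied [9], and $\frac{111}{110}$ in the undirected case [14]. These constants do not carry over to the z-measure, because the worst tour may be very long.

We exclude the z-factors $\frac1{54}$ (Section 2) and $\frac1{154}$ (Sections 3 and 4). The same instances improve the ordinary hardness ratios for distances 1 and 2, for the maximum TSP, and for the directed TSP with triangle inequality. Our reduction is randomized, so we assume $NP\ne RP$ where the earlier papers assume $P\ne NP$. The new bounds do not meet the known algorithms.

The reductions of [3, 9, 10] start from Håstad's linear equations [7]. They connect the occurrences of each variable by an *amplifier*, in the manner of Berman and Karpinski [2], which makes it unprofitable to give these occurrences different values. Amplifiers account for most of the instance: [10] spends 103 vertices per equation to obtain a gap of $\frac12$ per equation. We use connections that are much too sparse to have this property. We choose them at random and bound the profit from inconsistency by a single count over the whole instance. With a six-vertex equation gadget, this gives a gap of $0.195$ for $10.5$ vertices.

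Several ingredients have earlier sources. Random degree reduction followed by a union bound was used by Trevisan [16] for large degrees. Our count is of the kind used for random codes by Gallager [5] and for graph covers by Vontobel [17]. Our three-vertex checker is the parity gadget of [3, 10].

## 2 The directed traveling salesman problem

We write linear equations modulo 2 as $xyz=b$, where $x,y,z$ are distinct variables with values in $\{+1,-1\}$ and $b\in\{+1,-1\}$. Håstad [7] proved that for every fixed $\delta>0$ it is NP-hard to distinguish two kinds of systems of such equations:

- *yes-instances*, in which some assignment satisfies at least a $1-\delta$ fraction of the equations;
- *no-instances*, in which every assignment satisfies at most a $\frac12+\delta$ fraction.

In a no-instance, any numbers $M_v\in[-1,1]$ indexed by the variables satisfy

$$\underset{xyz=b}{\operatorname{average}}\ \ b\,M_xM_yM_z\le 2\delta. \tag{1}$$

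Indeed, if each variable $v$ is set independently with mean $M_v$, then an equation holds with probability $\frac12(1+bM_xM_yM_z)$.

We turn a system into a directed graph $D$ made of two types of gadgets. Arcs between gadgets are called *links*. Every arc belongs to a variable and has a *label* $+1$ or $-1$. It is meant to be used when its variable equals its label.

A *checker* for a variable $v$ has vertices $p,q,r$ and eight arcs, all belonging to $v$:

$$\to p\to q\to r\to\quad(\text{label }+1),\qquad\qquad \to r\to q\to p\to\quad(\text{label }-1).$$

The four arcs with a missing end are links.

An *equation gadget* for $xyz=b$, with *polarity* $\eta\in\{+1,-1\}$, has vertices $s,t,L_+,L_-,R_+,R_-$. Its arcs are as follows, where $i,j$ range over $\{+1,-1\}$.

- To $x$ belong the arc $s\to L_i$ with label $i$, and a link entering $L_i$ with label $-i$.
- To $z$ belong the arc $R_j\to s$ with label $j$, and a link leaving $R_j$ with label $-j$.
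- To $y$ belong the arcs $L_i\to R_j$ with label $-bij$. The one that leaves $L_+$ with label $-\eta$ is subdivided by $t$, and both halves keep this label. A link entering $t$ and a link leaving $t$, both with label $\eta$, also belong to $y$.

Give values to $x,y,z$ and select the arcs whose label equals the value of their variable. Any cycle inside the gadget passes through $s$. The selected arcs lead from $s$ to $L_x$ and then, possibly through $t$, to $R_{-bxy}$. They return to $s$ if $-bxy=z$, and otherwise they leave the gadget. Therefore:

$(*)$ *The selected arcs form one cycle inside the gadget if $xyz\ne b$, and none if $xyz=b$.*

Fix $0<\delta\le10^{-5}$, and fix an integer $K$ with $(1+\ln(3K+1))/K\le\delta/5$.

**Construction:**

For each equation, each of the three cyclic shifts of its variables, and each polarity, create $K$ equation gadgets. Let $m$ be the total number of equation gadgets.

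The links of the equation gadgets are of four *kinds*: entering or leaving, with label $+1$ or $-1$. A variable $v$ that occurs in $d_v\ge1$ equations has exactly $N_v=3Kd_v$ links of each kind. Create $N_v$ checkers for $v$.

For each variable $v$ and each kind, choose independently a uniformly random bijection between these $N_v$ links and the checkers of $v$. Identify each link with the link of its checker that has the same label and the matching direction, so that it leaves one gadget and enters the other.

Return the resulting graph $D$.

There are $\sum_vN_v=\frac32m$ checkers, so $D$ has $6m+\frac92m=10.5m$ vertices. Since $(1+\ln(N+1))/N$ is decreasing and $N_v\ge3K$, we have

$$\sum_v\bigl(1+\ln(N_v+1)\bigr)\le\frac{\delta m}{10}. \tag{2}$$

A *cycle cover* is a spanning set of vertex-disjoint cycles. A *path cover* is a spanning set of vertex-disjoint paths, where a single vertex counts as a path. In $D$ the cycles and paths are directed.

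**Theorem 2.1** *For a yes-instance, with probability at least $0.9$ the graph $D$ has a cycle cover with at most $2\delta m$ cycles. For a no-instance, with probability at least $0.9$ every path cover of $D$ has more than $0.195m$ paths.*

The first claim is Lemma 2.2. The second follows from Lemmas 2.3 and 2.5.

**Lemma 2.2** *For a yes-instance, with probability at least $0.9$ the graph $D$ has a cycle cover with at most $2\delta m$ cycles.*

**Proof:** Fix an assignment that violates at most a $\delta$ fraction of the equations, and select the arcs whose label equals the value of their variable. Every vertex has one selected entering arc and one selected leaving arc, so this is a cycle cover. By $(*)$, at most $\delta m$ of its cycles lie inside a gadget. Every other cycle uses a link leaving a checker.

First reveal all the links entering checkers. Then reveal the selected links leaving checkers, one at a time. When $i$ such links of variable $v$ remain, the next one has $i$ equally likely heads. Its tail is the end of a path of selected arcs, and it closes a cycle only if its head is the start of this path. This has probability at most $1/i$. By (2), the expected number of cycles that use links is at most $\sum_v(1+\ln N_v)\le\delta m/10$. Markov's inequality completes the proof. ∎

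For the second claim we translate path covers into signs on the checkers. For $w\in\{+1,-1\}^6$, let $d_b(w)$ be the Hamming distance from $w$ to the set

$$\{(x,x,y,y,z,z):xyz=b\}.$$

View $w$ as three pairs, and call a pair *split* if its entries differ. If some pair is split, then $d_b(w)$ is the number of split pairs. Otherwise $d_b(w)$ is 0 when the three values satisfy the equation, and 2 when they do not.

A *signing* $\sigma$ gives each checker a sign. An equation gadget $g$, with right-hand side $b(g)$, has two links for each of its variables. Let $\sigma_g\in\{+1,-1\}^6$ list the signs of the checkers at the other ends of these links, paired by variable. Put

$$\Delta(\sigma)=\sum_g d_{b(g)}(\sigma_g).$$

**Lemma 2.3** *If $D$ has a path cover with $k$ paths, then some signing has $\Delta(\sigma)\le2k$.*

**Proof:** Let $F$ be the arc set of the path cover. Give every vertex $u$ two *slots*: $u^{in}$ meets the arcs entering $u$, and $u^{out}$ meets the arcs leaving $u$. Every slot meets exactly two arcs, and their labels are opposite. A slot is *free* if neither arc is in $F$. There are exactly $2k$ free slots.

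Define the *signal* of an arc to be its label if the arc is in $F$, and the opposite sign otherwise. The two arcs at a slot have different signals if and only if the slot is free.

The arcs of each gadget join its slots into chains, which we call *wires*. Each wire begins and ends with a link. A checker has the two wires

$$(p^{in},q^{out},r^{in}),\qquad(p^{out},q^{in},r^{out}).$$

An equation gadget has one wire for each of $x,y,z$:

$$(L_+^{in},s^{out},L_-^{in}),\qquad(t^{in},L_+^{out},R_{-j}^{in},L_-^{out},R_j^{in},t^{out}),\qquad(R_+^{out},s^{in},R_-^{out}),$$

where $R_j$ is the head of the subdivided arc. Along a wire, the signal changes exactly at the free slots.

Let $\sigma$ give each checker the majority signal of its four links, with ties broken arbitrarily. We claim that the number of its links that disagree with this sign is at most the number of its free slots.

- With no free slot, each wire has a constant signal. The two signals agree, since otherwise $F$ contains a cycle on $\{p,q\}$ or on $\{q,r\}$.
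- With one free slot, the ends of one wire agree and the ends of the other differ. Exactly one link disagrees with the majority.
- With two or more free slots, the claim holds because at most two links disagree with a majority.

Next let $w_g$ list the signals of the six links of an equation gadget $g$. We claim that $g$ has at least $d_{b(g)}(w_g)$ free slots. Every split pair requires a free slot on its wire. It remains to consider the case in which no pair is split and the equation is violated. Then every wire has an even number of free slots. These numbers cannot all be zero, since by $(*)$ the set $F$ would contain a cycle. So there are at least two free slots.

Finally, $d_{b(g)}(\sigma_g)$ is at most $d_{b(g)}(w_g)$ plus the number of links of $g$ whose signal disagrees with their checker. Summing over $g$ and using the two claims bounds $\Delta(\sigma)$ by the number of free slots. ∎

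The constant in Theorem 2.1 comes from the next inequality. For $\rho\in[0,1]$ define

$$A(\rho)=\rho^{3/2}+(1-\rho)^{3/2},\qquad B(\rho)=2\rho^{3/4}(1-\rho)^{3/4}.$$

**Lemma 2.4** *Let $\rho_1,\rho_2,\rho_3\in[0,1]$, $A_i=A(\rho_i)$ and $B_i=B(\rho_i)$. Then*

$$\prod_{i=1}^3\Bigl(A_i+\frac{B_i}4\Bigr)-\frac{15}{32}\prod_{i=1}^3A_i<e^{-0.542}.$$

**Proof:** For $X>0$, Bernoulli's inequality gives $(4X/5)^{8/5}\ge1+\frac85(\frac45X-1)$, that is,

$$X-\frac{15}{32}\le\frac{25}{32}\Bigl(\frac{4X}5\Bigr)^{8/5}.$$

Take $X=\prod_i(1+B_i/(4A_i))$ and multiply by $\prod_iA_i$. The expression in the lemma is then at most

$$\frac{25}{32}\Bigl(\frac45\Bigr)^{8/5}h(\rho_1)h(\rho_2)h(\rho_3),\qquad\text{where } h=A^{-3/5}\Bigl(A+\frac B4\Bigr)^{8/5}.$$

The logarithm of the constant factor is less than $-0.6038$. It therefore suffices to show that $\ln h<0.0206$.

We have $h(0)=h(1)=1$. For $0<\rho<1$ put

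$$u=\rho^{1/4},\qquad u'=(1-\rho)^{1/4},\qquad \xi=\frac u{u'}+\frac{u'}u\ge2,\qquad Q=\xi^3-3\xi.$$

Then $A=(uu')^3Q$, $B=2(uu')^3$ and $(uu')^2(\xi^2-2)=1$. Hence

$$\ln h=\tfrac85\ln(Q+\tfrac12)-\tfrac35\ln Q-\tfrac32\ln(\xi^2-2).$$

Differentiating and using $(\xi^2-1)(\xi^2-2)=\xi Q+2$, we obtain

$$\frac{d\ln h}{d\xi}=\frac{3(\psi(\xi)-3)}{5Q(Q+\frac12)(\xi^2-2)},\qquad\text{where }\psi(\xi)=(10-4\xi)Q.$$

On $[2,2.5)$ the function $\psi$ is a product of four positive linear factors, so it is log-concave. For $\xi\ge2.5$ it is nonpositive. Also $\psi(2)=4$, $\psi(2.38)>3.04$ and $\psi(2.39)<2.86$. Thus $\ln h$ increases on $[2,2.38]$ and decreases on $[2.39,\infty)$.

On $[2.38,2.39]$ we have $6<Q<6.5$, $\xi^2-2>3$ and $\psi<3.12$, so the derivative is less than $10^{-3}$. Evaluating at $\xi=2.38$, we conclude that everywhere

$$\begin{aligned}\ln h&\le1.6\ln6.841272-0.6\ln6.341272-1.5\ln3.6644+10^{-5}\\&<1.6(1.92298)-0.6(1.84707)-1.5(1.29866)+10^{-5}<0.0206.\end{aligned}$$

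∎

**Lemma 2.5** *For a no-instance, with probability at least $0.9$ every signing has $\Delta(\sigma)>0.39m$.*

**Proof:** We bound the expectation of $Z=\sum_\sigma4^{-\Delta(\sigma)}$. The *profile* of a signing is the vector $(k_v)$, where $k_v$ is the number of checkers of $v$ with sign $+1$. Fix a profile, and let $Z'$ be the contribution of its $\prod_v\binom{N_v}{k_v}$ signings to $Z$.

Let $\Omega$ be the set of assignments $w$ of signs to the links of the equation gadgets in which, for every variable $v$ and every kind, exactly $k_v$ links receive $+1$. Fix a signing with the given profile, and let each link inherit the sign of its checker. The bijections are independent and uniform, so the result is uniformly distributed on $\Omega$. Since $|\Omega|=\prod_v\binom{N_v}{k_v}^4$,

$$\mathbf E Z'=\prod_v\binom{N_v}{k_v}^{-3}\ \sum_{w\in\Omega}\ \prod_g4^{-d_{b(g)}(w_g)}, \tag{3}$$

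where $w_g$ is the restriction of $w$ to the links of $g$.

Put $\rho_v=k_v/N_v$, $f_v(+1)=\rho_v^{3/4}$ and $f_v(-1)=(1-\rho_v)^{3/4}$. The value $k_v$ is a mode of the binomial distribution with parameters $N_v,\rho_v$, so its probability is at least $1/(N_v+1)$. With the convention $0^0=1$, every $w\in\Omega$ therefore satisfies

$$\binom{N_v}{k_v}^{-3}\le(N_v+1)^3\rho_v^{3k_v}(1-\rho_v)^{3(N_v-k_v)}=(N_v+1)^3\prod_{\text{links }e\text{ of }v}f_v(w_e).$$

Substitute this in (3), and extend the sum from $\Omega$ to all assignments of signs to the links. Each link meets exactly one equation gadget, so the sum factors:

$$\mathbf EZ'\le\prod_v(N_v+1)^3\prod_gT_g.$$

Here, for a gadget $g$ with equation $xyz=b$,

$$T_g=\sum_{w\in\{+1,-1\}^6}4^{-d_b(w)}f_x(w_1)f_x(w_2)f_y(w_3)f_y(w_4)f_z(w_5)f_z(w_6).$$

We evaluate $T_g$, calling the product of the $f$ values the *weight*. The unsplit pairs of a variable $v$ have total weight $A_v=A(\rho_v)$, and its split pairs have total weight $B_v=B(\rho_v)$. Put $M_v=f_v(+1)^2-f_v(-1)^2\in[-1,1]$. The words with no split pair that violate the equation have total weight $\frac12(A_xA_yA_z-bM_xM_yM_z)$, and their coefficient is $\frac1{16}$. The coefficient of every other word has one factor $\frac14$ for each split pair. Consequently,

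$$\begin{aligned}T_g&=\prod_{v\in\{x,y,z\}}\Bigl(A_v+\frac{B_v}4\Bigr)-\frac{15}{32}\bigl(A_xA_yA_z-bM_xM_yM_z\bigr)\\&\le e^{-0.542}+\frac{15}{32}\,bM_xM_yM_z,\end{aligned}$$

by Lemma 2.4.

All equations have the same number of gadgets, so by (1) the average of the $T_g$ is at most $e^{-0.542}+\delta\le e^{-0.542+2\delta}$. The $T_g$ are nonnegative, and the inequality of arithmetic and geometric means gives $\prod_gT_g\le e^{(-0.542+2\delta)m}$. Summing over the $\prod_v(N_v+1)$ profiles and using (2),

$$\mathbf EZ\le e^{(-0.542+2\delta)m}\prod_v(N_v+1)^4\le e^{(-0.542+3\delta)m}\le e^{-0.5417m}.$$

If some signing has $\Delta(\sigma)\le0.39m$, then $Z\ge4^{-0.39m}\ge e^{-0.5407m}$. By Markov's inequality this has probability at most $e^{-0.001m}$, which is less than $0.1$ because $m\ge6K\ge30/\delta$. ∎

This proves Theorem 2.1. We can now derive the main result.

**Theorem 2.6** *Unless $NP=RP$, none of the following polynomial time algorithms exists for the directed TSP:*

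1. *a $\frac1{54}$ z-approximation, even when all distances are 1 or 2;*
2. *a $\frac{55}{54}$-approximation for the minimum tour, even when all distances are 1 or 2;*
3. *a $\frac{53}{54}$-approximation for the maximum tour, even when all weights are 0 or 1.*

**Proof:** Let $n=10.5m$. Give distance 1 to the arcs of $D$ and distance 2 to all other ordered pairs. For the third claim use weights 1 and 0, respectively. Call the number of arcs of a tour that are not in $D$ its *excess*. A tour with excess $k$ has length $n+k$ and weight $n-k$.

Assume that the conclusion of Theorem 2.1 holds. A tour with excess $k$ contains a path cover of $D$ with $\max\{k,1\}$ paths. So for a no-instance, every tour has excess greater than $0.195m$.

For a yes-instance, delete one arc from each cycle of the cover and join the paths. This gives a tour with excess at most $2\delta m$. No tour has excess greater than $n$. Each of the three algorithms therefore returns a tour with excess at most

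$$\frac n{54}+4\delta m<0.1949m. \tag{4}$$

Thus any of them distinguishes the two kinds of instances with error probability at most $0.1$. This gives $NP\subseteq BPP$, which implies $NP=RP$ [12]. ∎

**Remark:** Distances 1 and 2 satisfy the triangle inequality, so the second claim applies to the directed metric TSP. The theorem also covers randomized algorithms whose guarantee holds in expectation. By (4) and Markov's inequality, on a yes-instance such an algorithm finds a tour with excess at most $0.195m$ with constant probability, and it can be repeated.

### 2.1 The stacker crane problem

In the formulation of [6], an instance of STACKER CRANE is a weighted graph with an oriented perfect matching $\{(s_i,t_i)\}$. A solution is a Hamiltonian cycle that traverses every matching edge in its given direction. As observed there, this problem contains the directed TSP: give the matching edges cost 0, and give the edge $\{t_i,s_j\}$ the cost of the arc $(i,j)$. Solutions correspond to tours of the same cost, so Theorem 2.6 yields the following.

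**Corollary 2.7** *Unless $NP=RP$, this version of STACKER CRANE has no $\frac1{54}$ z-approximation.*

## 3 The undirected traveling salesman problem

We use Karp's vertex splitting [8], with a saving at the checkers. Replace each vertex $u$ of $D$ by a path $u^{in},u^{mid},u^{out}$. The exception is the center $q$ of a checker, which is replaced by a single edge $q^{in}q^{out}$. Call all these edges *inner*. Replace each arc $u\to u'$ by an edge between $u^{out}$ and $u'^{\,in}$. A checker becomes the familiar eight-vertex diamond (see [15]). The resulting undirected graph $G$ has $18m+8\cdot\frac32m=30m$ vertices.

**Lemma 3.1** *A cycle cover of $D$ with $k$ cycles gives a cycle cover of $G$ with $k$ cycles. A path cover of $G$ with $k$ paths gives a path cover of $D$ with at most $k$ paths.*

**Proof:** For the first claim, add all the inner edges.

For the second, let $F$ be the edge set of the path cover. Suppose that an inner edge $aa'$ is missing from $F$, that $a$ has degree at most 1 in $F$, and that $a'$ has the form $u^{in}$ or $u^{out}$. Add $aa'$ to $F$. If this creates a cycle, delete the other edge of that cycle at $a'$. If it creates no cycle but gives $a'$ degree 3, delete either of the other edges at $a'$. The result is a path cover with no more paths than before. No inner edge is deleted, because $a'$ meets only one.

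A vertex $u^{mid}$ has degree 2 in $G$, so this step inserts every missing edge at such a vertex. After these insertions, suppose that the edge $q^{in}q^{out}$ of a checker is missing. Its ends cannot both have degree 2 in $F$, since $F$ would then contain the cycle

$$q^{out},\ p^{in},\ p^{mid},\ p^{out},\ q^{in},\ r^{out},\ r^{mid},\ r^{in}.$$

So this edge can be inserted too.

Once $F$ contains all the inner edges, each vertex $u^{in}$ or $u^{out}$ meets at most one other edge of $F$. Contracting the inner edges then gives a directed path cover of $D$ with the same number of paths. ∎

**Theorem 3.2** *Unless $NP=RP$, the undirected TSP with distances 1 and 2 has no $\frac1{154}$ z-approximation and no polynomial time $\frac{155}{154}$-approximation. Under the same assumption, the maximum undirected TSP with weights 0 and 1 has no polynomial time $\frac{153}{154}$-approximation.*

**Proof:** By Lemma 3.1, Theorem 2.1 holds with $G$ in place of $D$. Repeat the proof of Theorem 2.6 with $n=30m$. In place of (4) we have $\frac{30m}{154}+4\delta m<0.1949m$. ∎

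## 4 Minimum disjoint cycle cover

This problem asks for the fewest vertex-disjoint cycles that span an undirected graph. Following [6], a single vertex counts as a cycle, so the worst value is the number of vertices.

**Theorem 4.1** *Unless $NP=RP$, MINIMUM DISJOINT CYCLE COVER has no $\frac1{154}$ z-approximation.*

**Proof:** Run such an algorithm on $G$, and assume that the conclusion of Theorem 2.1 holds. For a yes-instance the optimum is at most $2\delta m$ by Lemma 3.1. The algorithm then returns at most $2\delta m+\frac{30m}{154}<0.195m$ cycles.

Deleting an edge from each nontrivial cycle of a solution with $k$ cycles gives a path cover with $k$ paths. So for a no-instance, Lemma 3.1 shows that every solution has more than $0.195m$ cycles. As before, the algorithm would imply $NP=RP$. ∎

## 5 Concluding remarks

Assuming $NP\ne RP$, the infimum of the achievable z-factors lies between $\frac1{54}$ and $\frac12$ for the directed TSP, and between $\frac1{154}$ and $\frac14$ for the undirected TSP. We do not expect the lower ends to be tight. Lemma 2.5 counts all signings, including those that can be improved by changing one checker, and a count of locally optimal signings may give a larger gap for the same graphs.

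We also do not know whether the same bounds follow from $P\ne NP$. An amplifier can be checked separately for each variable, whereas Lemma 2.5 concerns all the bijections together. A deterministic choice of these bijections would be needed to derandomize the present reduction.
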